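# Finite-State Agents for State-Bounded Multiagent Systems with Dense Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the agents of a relational multiagent system (RMAS) over densely ordered data can be replaced by finite-state agents. The known finite abstraction of state-bounded RMASs does not provide such agents, because it keeps the order in a global table. We consider a fixed set of $n$ agents, each storing at most $b$ objects, and observe a step through the separate views of its sender and receiver. If these two may share their states during the step, then $O(n^4b\log(nb))$ additional bits per agent yield a finite system that is readiness equivalent to the RMAS and has the same infinite traces. Information need only flow from sender to receiver if the two update independently and the number of unanswered messages is bounded. Without such a bound, one-way communication can force memory linear in the length of the run. No equivalence of van Glabbeek's spectrum can be achieved in general, other than those implied by readiness. Finally, for an arbitrary data type with finitely many relations, bisimilar finite-state agents always exist exactly when the type is, for every $k$, $k$-pebble equivalent to a finite structure.

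## 1 Introduction

We study the *relational multiagent systems* (RMASs) of Calvanese, Delzanno, and Montali (2014). Each agent of an RMAS owns a database, sends data to other agents, and obtains new data from external services. The data may be densely ordered, as tickets and prices are. Even when the system is *state-bounded*, so that every database stays small, each agent has infinitely many states.

When data can only be tested for equality, a large enough finite domain can replace the infinite one (Belardinelli, Lomuscio, and Patrizi 2012; Bagheri Hariri et al. 2013). The result is again a multiagent system. For dense orders, Calvanese, Delzanno, and Montali obtain a finite abstraction by tabulating the order among the objects currently stored anywhere. This suffices for model checking. However, the table belongs to no agent, and a private service call of one agent updates it against the data of all the others.

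Our question is whether the agents can keep the order themselves, with finite memory and no additional interactions. We answer it for a fixed set of agents, when a step is observed through the views of its participants.

Our main result is that they can, up to readiness equivalence and with polynomially many additional bits, if sender and receiver may share their states during a step (Theorem 4.1). The finite agents produce exactly the traces of the RMAS, and refuse exactly what it can refuse. Attaching finite tags to the existing messages is enough if the two parties update independently and only boundedly many messages go unanswered. We also show that the equivalence cannot be improved within the linear time–branching time spectrum (Theorem 3.1), and that the bound on unanswered messages cannot be dropped (Theorem 3.2). For bisimilarity, we characterize the data types that admit finite-state agents (Theorem 3.3).

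Three lines of work come close. Bounded timestamp systems (Israeli and Li 1993; Dolev and Shavit 1997) maintain an order in which new labels go on top, whereas we insert them anywhere. Replicated lists such as Treedoc (Preguiça et al. 2009) and Fugue (Weidner and Kleppmann 2023) allow arbitrary insertion, but use unbounded identifiers and resolve concurrent insertions by a fixed rule, whereas we need bounded memory and every consistent outcome. Finally, Zielonka's theorem (1987) can be applied to the global abstraction, and gives finite agents that accept the right finite traces under a global acceptance condition. Its variants without such a condition concern language equivalence (Ştefănescu, Esparza, and Muscholl 2003), or require that independent steps never exclude one another (Akshay et al. 2013), which fails here (Example 2.1).

We borrow tree-shaped identifiers from replicated lists, and the recycling of event names from the gossip automaton of Mukund and Sohoni (1997). The new ingredients are a bounded summary of the identifier tree that can be merged, and a way to obtain every run by creating boundedly many values in advance.

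## 2 Local Systems

### 2.1 RMASs and Their Observations

An RMAS $\mathcal X$ has finitely many *data types*, which are disjoint infinite sets with rigid relations, and finitely many *constants*. It is *densely-ordered* if each type carries equality and, possibly, a dense total order. Throughout, the agents are fixed: there are $n$ of them, including the institutional agent $\mathsf{inst}$, their names are constants, and none is created or removed. Initial databases contain only constants.

In a *step*, a sender $p$ queries its database to select a message and a receiver $q$, possibly $p$ itself. The payload consists of constants and objects stored by $p$. Both agents then update their databases, possibly calling services. A service returns an arbitrary object of its output *facet*, a subset of a type defined without quantifiers. An update that violates a constraint is rolled back.

All queries are evaluated over the objects at hand. Hence a step is determined by the two old databases, the message and the service results. It is preserved by every partial isomorphism of the data types that is defined on these data and fixes the constants. We need no further details of the rule language. The RMAS is *state-bounded* if, for some $b$, no reachable database holds more than $b$ objects.

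**Observations.** The *view* of a participant is the isomorphism type of the finite structure formed by its old database, the payload and its new database, with the constants and rigid relations. The *observation* of a step consists of the sender, the receiver, the message name and the two views. We regard $\mathcal X$ as a transition system labelled by observations. Objects of different agents are thus compared only when a message brings them together.

**Example 2.1.** Four agents hold numbers $x_1,\dots,x_4$. Agents 1 and 2 find that $x_1<x_2$, and agents 3 and 4 that $x_3<x_4$. Next, 2 and 3 may find that $x_2<x_3$, or 4 and 1 that $x_4<x_1$. These two steps have no common participant, yet they exclude each other. So agents cannot simply invent the outcome of a comparison when it is first needed. ∎

### 2.2 Agents with Private States

Suppose that every label has a set of participants. A *local system* gives each agent $p$ a set $S_p$ of states with one initial state. It gives each label, with participants $A$, a transition relation on $\prod_{p\in A}S_p$. The other agents are neither read nor changed. The system is *finite* if all $S_p$ are finite. These are Zielonka's asynchronous automata without acceptance.

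A local system labelled by observations is *one-way* if its transitions between distinct agents arise in two stages.

- The state of the sender determines a set of *offers*. An offer consists of a receiver, a message name, a tag, and the sender's next state.
- The state of the receiver, together with the sender's name, the message name and the tag, determines a set of *reactions*. A reaction consists of a matching observation and the receiver's next state.

In a reachable state, every offer must have a reaction.

**Equivalences.** A *ready pair* $(w,R)$ consists of a finite trace $w$ and the set $R$ of labels enabled in some state reached by $w$ (Olderog and Hoare 1986). If $F\cap R=\emptyset$, then that state *refuses* $F$, and $(w,F)$ is a *failure*. Systems with the same ready pairs are *readiness equivalent*. We say that $\mathcal Y$ *reproduces* $\mathcal X$ if they have the same ready pairs and the same infinite traces.

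The spectrum of van Glabbeek (1990) has eleven equivalences. Four are implied by readiness: trace, completed trace, failures and readiness equivalence. Each of the other seven implies one of the following three.

- *Failure trace equivalence:* the systems have the same finite traces annotated, at every position, with a set refused there.
- *Simulation equivalence:* each system simulates the other.
- *Possible-futures equivalence:* the systems have the same pairs $(w,L)$, where $L$ is the set of finite traces of a state reached by $w$.

## 3 Limits of Local Abstraction

### 3.1 Beyond Readiness

**Theorem 3.1.** *There is a densely-ordered RMAS with two agents, each storing one number, to which no finite local system is failure trace, simulation, or possible-futures equivalent.*

*Proof.* Agents $p$ and $q$ each store a rational, initially $0$. By a message to itself, each can replace its number with a service result. Agent $p$ can also send its number to $q$, which ignores it. Call this RMAS $\mathcal X$.

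Let $w_0$ be the trace in which $p$ and then $q$ draw a positive number. After $w_0$, let $u_p$ and $u_q$ be the observations of draws that increase a number. Let $[<]$, $[=]$, $[>]$ be the observations of a message from $p$ to $q$, according to how the payload compares with the number of $q$. We consider only states reached by traces in $w_0\{u_p,u_q\}^*$. Such a state *says* $<$ if it enables $[<]$ and neither of the other two, and similarly for $=$ and $>$. Each such state of $\mathcal X$ says one of the three.

A *ladder* is a path after $w_0$, labelled $u_pu_qu_pu_q\cdots$, whose states say $<,>,<,>,\dots$. The system $\mathcal X$ has two properties:

- (A) it has arbitrarily long ladders;
- (B) no path with label in $u_q^*$ leads from a state saying $<$ to a state saying $>$.

Each of the three equivalences transfers these properties to a system $\mathcal Y$.

*Failure traces.* No state of $\mathcal Y$ refuses all three observations. So (A) and (B) assert the presence and absence of certain failure traces.

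*Simulation.* Every path of $\mathcal Y$ is simulated by a path of $\mathcal X$. This gives (B), and shows that a state of $\mathcal Y$ enables at most one of the three observations. Simulating the ladders of $\mathcal X$ then gives (A).

*Possible futures.* Every state of $\mathcal Y$ has the traces of a state of $\mathcal X$ reached by the same trace. This gives (B). It also shows that every state says something and has the traces $u_p[>]$ and $u_q[<]$. Since $w_0[<]$ is a trace, (A) follows.

Now let $\mathcal Y$ be finite and local. A ladder has the form
$$(\alpha_0,\beta_0),\ (\alpha_1,\beta_0),\ (\alpha_1,\beta_1),\ (\alpha_2,\beta_1),\ \dots$$
If it is long enough, then $\alpha_i=\alpha_j$ for some $i<j$. The state $(\alpha_i,\beta_i)$ says $<$. From it, $q$ alone can move to $(\alpha_i,\beta_{j-1})=(\alpha_j,\beta_{j-1})$, which says $>$. This contradicts (B). ∎

### 3.2 Unanswered Messages

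The next bound parallels the lower bound of Attiya et al. (2016) on the metadata of replicated lists.

**Theorem 3.2.** *There is a densely-ordered RMAS $\mathcal X$ with three agents, each storing at most three numbers, with the following property. If $\mathcal Y$ is one-way and all its failures are failures of $\mathcal X$, then for every $t$ some agent of $\mathcal Y$ has at least $2^t$ states reachable within $2t$ steps.*

*Proof.* Agent $p$ stores $(l,x,r)$, initially $(0,1,2)$, under the constraint $l<x<r$. By messages *down* and *up* to itself, it replaces this triple with $(l,z,x)$ or $(x,z,r)$, respectively, where $z$ is a service result. Such a step is *successful* if it is not rolled back, which its observation shows. Agents $q$ and $s$ store one number each. At any time, $p$ may send $x$ to $q$, $q$ may send its number to $s$, and $s$ may send its number to $p$. Agents $q$ and $s$ overwrite their number with the payload, and $p$ ignores it.

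No state of $\mathcal X$ refuses all observations of a successful *up*, of a successful *down*, or of any one of the three sends. The same therefore holds for reachable states of $\mathcal Y$. For each local state, fix one transition or offer of each applicable kind. Fix also one reaction wherever there is one. A schedule of these five kinds of step now determines an execution of $\mathcal Y$.

For $w\in\{\mathit{up},\mathit{down}\}^t$, consider the schedule whose $i$-th round has $p$ send to $q$ and then perform $w_i$. Suppose that $w\ne w'$ leave $p$ in the same state, and let $i$ be their first difference. In both schedules, insert a message from $q$ to $s$ right after the $i$-th message to $q$, and append a message from $s$ to $p$.

The insertion does not affect $p$, and it leaves $s$ in the same state in both executions. So the two final steps have the same observation. Both traces must be traces of $\mathcal X$. But in $\mathcal X$ the final payload is above $x$ if round $i$ went down, and below $x$ if it went up. This is a contradiction. ∎

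### 3.3 Bisimilarity over Arbitrary Data Types

We write $\equiv^k$ for $k$-pebble equivalence (see Kolaitis and Vardi 1992). It is the largest relation between partial assignments of $k$ variables such that related assignments have the same domain and satisfy the same atoms, and such that setting or resetting a variable on either side can be matched on the other. It is an equivalence relation and is preserved under restriction. Two structures are equivalent if their empty assignments are.

**Theorem 3.3.** *For a data type $T$ with finitely many relations, the following are equivalent.*

1. *Every state-bounded RMAS with fixed agents that uses only $T$ and pure names is bisimilar to a finite local system.*
2. *For every $k$, there is a finite structure $F$ with $F\equiv^kT$.*

*Proof.* Assume (2). Let $k$ bound the number of constants, stored objects and service calls of one step, taken together. Choose a finite $F\equiv^kT$, and interpret the constants in $F$ by matching them in the pebble game. Replace the name types by sufficiently large finite sets. Running the same specification over these domains gives a finite local system.

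Relate two states if they correspond under $\equiv^k$-equivalent assignments that cover the constants and stored objects. Service results are matched by pebble moves, and pebbles are lifted from discarded objects. This relation is a bisimulation.

Assume (1). Let $a\ge2$ bound the arities in $T$. It suffices to treat $k\ge3a$. Consider agents $1,\dots,k$, initially storing no object of $T$, together with $\mathsf{inst}$. Agent $i$ can *draw*, by a message to itself, an object that replaces its current one. It can *show* its object to $\mathsf{inst}$, which keeps the last object shown by each agent in a separate relation.

A state reached by draws alone is a partial assignment of $k$ variables. Two bisimilar states of this kind are $\equiv^k$-equivalent: showing all objects reveals their atomic type, and draws are pebble moves.

Let $\mathcal Y$ be a bisimilar finite local system. Let $P_i$ be the set of states that $i$ reaches by one or more draws. We regard the $P_i$ as disjoint *sorts*. A *selection* $\bar s$ picks one state from each of some sorts. With all other agents in their initial states, it is a state of $\mathcal Y$ reachable by draws, so it is bisimilar to an assignment $\bar u$. We say that $\bar v$ *realizes* $\bar s$ if $\bar v\equiv^k\bar u$. This does not depend on the choice of $\bar u$. If $\bar v$ realizes $\bar s$, then:

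- (a) Restrictions of $\bar v$ realize the corresponding restrictions of $\bar s$.
- (b) Let $i$ be an unused sort. For every object $v$ there is $s\in P_i$, and for every $s\in P_i$ there is an object $v$, such that $\bar vv$ realizes $\bar ss$.

For (a), take an assignment bisimilar to the restricted selection and match the remaining draws. This extends it to a realizer of $\bar s$, which is equivalent to $\bar v$. For (b), compose the pebble game between $\bar v$ and $\bar u$ with the bisimulation.

Call two states of different sorts *partners* if their realizers consist of two equal objects. By (b), each state has a partner in every other sort. By (a), partnership is transitive on triples of distinct sorts. Let $F$ be the finite set of connected components of the partner graph.

Any two states of different sorts in one component are partners. Indeed, by transitivity, a shortest path between them alternates between two sorts. A partner of its first vertex in a third sort is then, by induction, a partner of every vertex on the path. Transitivity now joins the endpoints.

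To evaluate a relation on a tuple of components, choose representatives of pairwise distinct sorts and evaluate it on a realizer. Two choices with disjoint sets of sorts agree, as we see by realizing them together. Since $k\ge3a$, any two choices are both disjoint from a third. So $F$ is a well-defined structure.

If $\bar v$ realizes $\bar s$, then $\bar v$ and the components of $\bar s$ satisfy the same equalities. They also satisfy the same atoms: restrict to the variables of the atom, add a representative of a fresh sort for each argument place, and realize the resulting selection. Every component meets every sort, so (a) and (b) match all pebble moves. Hence $F\equiv^kT$. ∎

Thus bisimilar finite agents always exist only when the data type itself can be made finite, with its relations kept rigid. Pure equality and the random graph satisfy (2) (Kolaitis and Vardi 1992). Dense orders do not, since three variables suffice to describe a dense total order with at least two points.

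## 4 Local Abstraction of Densely-Ordered RMASs

An RMAS is *$\kappa$-responsive* if in no run does an agent $p$ send more than $\kappa$ messages to an agent $q\neq p$ without a message from $q$ to $p$ in between. A similar bound is used for timestamping by Mukund, Narayan Kumar, and Sohoni (2003).

An RMAS has *independent updates* if, for each enabled message between distinct agents, the possible pairs of new databases form a product $U_p\times U_q$ with $U_q\ne\emptyset$. Each factor must depend only on that agent's database and on the message, including its sender and receiver. This holds, for instance, if all facets are whole types and the two agents never issue the same ground service call in one step.

**Theorem 4.1.** *Let $\mathcal X$ be a densely-ordered RMAS with a fixed set of $n\ge2$ agents, each storing at most $b$ objects.*

1. *Some finite local system reproduces $\mathcal X$. The state of each agent consists of a database over placeholders and $O(n^4b\log(nb))$ further bits.*
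2. *If $\mathcal X$ is $\kappa$-responsive and has independent updates, then some finite one-way system reproduces $\mathcal X$, with a number of further bits polynomial in $n$, $b$ and $\kappa$.*

Together with Theorem 3.1, part (1) settles all eleven equivalences of the spectrum. We prove the theorem in four steps. We isolate the problem of maintaining the order, solve it soundly, make the solution complete, and put the databases back.

### 4.1 Order Protocols

Consider $n$ *sites*, each with $m$ registers holding rationals. A *concrete run* starts with a step $0$, in which all sites participate and receive the same prescribed initial tuple. In each later step $e$, the sites of a nonempty set $A_e$ replace their tuples arbitrarily. The *record* of $e$ consists of $A_e$ and the joint order type of the participants' old and new registers, that is, the pattern of $<$ and $=$ among them.

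An *order protocol* is a finite local system labelled by records. For each set $A$ of sites it has a map $\mathrm{cmp}_A$ from the states of these sites to order types of their registers. We call the protocol:

- *receptive* if, in each reachable state, the enabled records with participants $A$ are exactly those whose old part is $\mathrm{cmp}_A$;
- *sound* if each execution has a concrete run with the same records, in which every $\mathrm{cmp}_A$ is at all times the true order type;
- *complete* if each concrete run has an execution with the same records.

Runs and executions may be finite or infinite.

**Theorem 4.2.** *For $n\ge2$ sites with $b$ registers each, all initially $0$, there is a receptive, sound and complete order protocol with $O(n^4b\log(nb))$ bits per site.*

A *link* of site $s$ joins a step of $s$ to its next step, and *carries* the values that $s$ holds in between. We write $e\preceq f$ if a possibly empty path of links leads from $e$ to $f$. Let $e.s$ be the latest step of $s$ that is $\preceq e$. Note that $e.s.s=e.s$, and that

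$$\text{a link of } s \text{ from a step} \preceq g \text{ to a step} \not\preceq g \text{ starts at } g.s. \tag{$*$}$$

The following observation underlies the gossip automaton (Mukund and Sohoni 1997).

**Lemma 4.3.** *Suppose that $f\not\preceq g$, or that $f=g.r$ for some site $r$. If $f.s\preceq g$, then $f.s=g.r.s$ for some site $r$.*

*Proof.* The case $f=g.r$ is immediate. Otherwise, by $(*)$, a path from $f.s$ to $f$ passes through some $g.r$. From $f.s\preceq g.r\preceq f$ we get $g.r.s=f.s$. ∎

Call a step *current* if it is the latest step so far of some site. A current $f$ satisfies the first hypothesis of the lemma for every step $g$ so far.

### 4.2 A Sound Protocol

**Lemma 4.4.** *For every $m$ and every initial tuple, there is a deterministic, receptive and sound order protocol with $O(n^3\log n+n^2m\log(nm))$ bits per site.*

*Proof.* We first realize the requested records by unbounded words, using a variant of the insertion rule of Fugue. We then show that the sites can compare these words without storing them.

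**Words.** A letter is a pair $(d,j)$, with a *direction* $d\in\{\pm1,\dots,\pm n\}$ and a serial number $j\in\mathbb N$. Letters are ordered lexicographically. Words are nonempty, and are ordered lexicographically after appending the marker $(0,0)$. The words with a given prefix form an interval, so:

$$\text{if } v \text{ is a prefix of } x \text{ but not of } y, \text{ then } v \text{ and } x \text{ lie on the same side of } y. \tag{$**$}$$

The initial values are one-letter words in the prescribed order, *born* at step $0$. At a later step $e$, a new register that must equal an old one receives a copy. The other required values are born at $e$, in increasing order.

Suppose that the next value must lie between $v<w$, which are adjacent among the old values and those already born at $e$. One of $v,w$ may be missing. Let $p=\min A_e$, and let $j$ exceed all serial numbers used so far. If $v$ exists, and $w$ is missing or does not extend $v$, create $v\,(p,j)$. Otherwise create $w\,(-p,j)$. By $(**)$, the new word lies in the required position.

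Each value is born once. Each prefix of a value born at $e$ is a value born at a step $\preceq e$. Each old value at $e$ is carried to $e$ from its birth along a path of links.

Let $\rho(x,y)$ record the order between $x$ and $y$, and which of them, if either, is a proper prefix of the other. In the prefix case it also records the direction of the next letter of the longer word.

**Stored information.** The *name* of step $e$ is $(\min A_e,\nu)$, where $\nu$ is the least positive integer for which this name differs from those of all steps $e.r.s.t\ne e$. Thus $\nu\le n^3$.

A *cell* is a register of a site just after one of its steps. The *cells of $e$* are the registers of $s$ just after $e.r.s$, for all sites $r,s$. They are addressed by $r$, $s$ and a register index. A site whose latest step is $e$ stores:

- the name of $e.r.s.t$, for all $r,s,t$;
- a *table* giving $\rho$ on the contents of the cells of $e$.

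Consider a new step $e$ with participants $A$, and let $f_p$ be the previous step of $p\in A$. We show how to compute $\mathrm{cmp}_A$ from the information for the $f_p$, and then the information for $e$ from the record.

**Identifying steps.** Distinct steps of the form $f.r.s$, with $f$ current, have distinct names. Suppose otherwise. Steps with the same name share a participant, so we may write them as $h\prec h'$ with $h=f.r.s$. Apply Lemma 4.3 with $g=h'$, to the step $f.r$ if $f.r\not\preceq h'$, and to $f$ otherwise. In both cases $h$ has the form $h'.r_1.r_2.r_3$. This contradicts the choice of the name of $h'$.

The participants can therefore recognize the cells *shared* by $f_p$ and $f_q$. They can also test $f_p.r\preceq f_q.r$, since by Lemma 4.3 this holds exactly when $f_p.r=f_q.r'.r$ for some $r'$. So for each site $r$ they find the latest step $g_r$ among the $f_p.r$. We have $e.r=g_r$ for $r\notin A$, and $e.r=e$ for $r\in A$. Hence the names of all steps $e.r.s.t\neq e$ are available, and the name of $e$ can be chosen.

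Let $C$ consist of the registers of $s$ just after $g_r.s$, for all $r,s$. Each member of $C$ is a cell of some $f_p$. The set $C$ contains the participants' old registers, and all cells of $e$ other than the new registers.

**Merging the tables.** Take two cells in $C$. Let the first be a cell of $f_p$, with step $h$ and content $x$. Let the second be a cell of $f_q$, with step $h'$ and content $y$. If either is shared by $f_p$ and $f_q$, one table gives $\rho(x,y)$. So assume that neither is.

Then $h\not\preceq f_q$. Indeed, $h=g_r.s$, and either $g_r\not\preceq f_q$ or $g_r=f_q.r$. So $h\preceq f_q$ would make the first cell shared, by Lemma 4.3. Likewise $h'\not\preceq f_p$.

Let $J$ be the set of steps that are $\preceq f_p$ and $\preceq f_q$. Let $x'$ and $y'$ be the longest prefixes of $x$ and $y$ born in $J$. They exist because $0\in J$.

We claim that $x'$ is the content of a shared cell. It is an old value at some step $u\preceq f_p$ outside $J$: take $u=h$ if $x'=x$, and the birth of the next prefix of $x$ otherwise. By $(*)$, a path carrying $x'$ from its birth to $u$ uses a link of some site $s$ that starts at $f_q.s$. So $x'$ is in a register of $s$ just after $f_q.s$, which is a cell of $f_q$. Since $f_q.s\preceq u\preceq f_p$, Lemma 4.3 shows that it is also a cell of $f_p$.

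Conversely, the contents of shared cells are born in $J$. So the table of $p$ identifies $x'$ as the longest prefix of $x$ found in a shared cell. The table of $q$ identifies $y'$ in the same way.

If $x=x'$ or $y=y'$, one table gives $\rho(x,y)$. Otherwise neither of $x,y$ is a prefix of the other, because their common prefixes are born in $J$. It remains to find their order.

- Suppose $x'=y'$. The next prefixes of $x$ and $y$ are born outside $J$, at steps $\preceq f_p$ and $\preceq f_q$, respectively. These steps are incomparable, so they have no common participant. The two next letters therefore have different directions. Both directions are in the tables, and they decide the order.
- Suppose $x'\ne y'$. By symmetry, let $y'$ not be a prefix of $x'$. By maximality of $x'$, it is not a prefix of $x$. By $(**)$, $x$ compares with $y$ as it does with $y'$, and the table of $p$ gives that comparison.

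This computes $\rho$ on $C$, and in particular $\mathrm{cmp}_A$.

**Adding the new values.** The insertion rule uses only $\rho$. Let $z=v\,(d,j)$ be a new word, and let $y$ be a value already in the table. If $v$ is not a prefix of $y$, then $\rho(z,y)=\rho(v,y)$. If $y=v$, then $d$ determines $\rho(z,y)$. If $y$ properly extends $v$ with next direction $d'$, then neither of $y,z$ is a prefix of the other, and $z>y$ exactly when $d\ge d'$. After adding all new values, we restrict the table to the cells of $e$.

This update works for every record that extends $\mathrm{cmp}_A$, so the protocol is receptive. It is sound because the countable order of words embeds in $\mathbb Q$, with the initial values placed as prescribed.

To store a table, we keep for each of its $n^2m$ addresses the rank of the content, a pointer to its longest proper prefix in the table, and the direction following that prefix. These determine $\rho$ and take $O(\log(nm))$ bits per address. ∎

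### 4.3 Completeness

The protocol of Lemma 4.4 orders independently created values by a fixed rule. To obtain the other outcomes, we let sites create values early and pass them around in spare registers. These act as prophecy variables (Abadi and Lamport 1991), but a wrong prophecy merely leaves a value unused and blocks nothing. The next lemma bounds the number of spare registers needed.

A set of steps is *convex* if it contains every step that lies $\preceq$-between two of its members.

**Lemma 4.5.** *The steps of any run can be arranged in a tree with root $0$, in which each step has at most $n$ children, such that:*

1. *the subtree $D(e)$ rooted at $e$ has $\preceq$-least element $e$, and at most $2n$ links have exactly one end in it;*
2. *each $c\ne0$ has a* route*, a path of links from its parent to $c$, and each link lies on at most $n$ routes.*

*Proof.* Let $D(0)$ be the set of all steps. Given a convex set $D(e)$ with least element $e$, put $R_0(e)=D(e)\setminus\{e\}$, and proceed for $k=1,\dots,n$. If $R_{k-1}(e)$ has no step of site $k$, put $R_k(e)=R_{k-1}(e)$. Otherwise its first such step $c$ becomes the *$k$-child* of $e$, and
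$$D(c)=\{u\in R_{k-1}(e): c\preceq u\},\qquad R_k(e)=R_{k-1}(e)\setminus D(c).$$
All these sets are convex. The set $R_k(e)$ is downward closed in $R_0(e)$ and has no step of the sites $1,\dots,k$. Hence the sets $D(c)$ of the children partition $R_0(e)$. Children come strictly later than their parents, so every step eventually becomes a node. By convexity, the steps of one site in $D(e)$ are consecutive, which gives (1).

Choose the routes arbitrarily. Every link on the route from $e$ to its $k$-child starts in $R_k(e)\cup\{e\}$. For fixed $k$, these sets are disjoint for distinct steps $e,e'$ that have $k$-children. Indeed, if they meet, we may assume that $e'$ is a proper descendant of $e$, so that $D(e')\subseteq D(c)$ for a child $c$ of $e$. Then $D(c)$ meets $R_k(e)$, and so is contained in it. Thus $D(e')$ has no step of site $k$, a contradiction. Each link therefore lies on at most one route for each $k$. ∎

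*Proof of Theorem 4.2.* Apply Lemma 4.4 with $b$ *main* and $4n^2b$ *spare* registers. Initially, the main registers hold $0$, and the spare ones hold the nonzero integers between $-2n^2b$ and $2n^2b$. Restrict all records and all maps $\mathrm{cmp}_A$ to the main registers.

The resulting nondeterministic protocol is sound and has the stated size. It is receptive, because finite linear orders that agree on their common part have a common extension, so every admissible record on the main registers extends to all registers.

For completeness, fix a concrete run with $b$ registers and take its tree from Lemma 4.5. Let $Y_c$ be the set of rationals carried by the links with exactly one end in $D(c)$. Then $|Y_c|\le2nb$. Let $Z_e$ be the union of $Y_e$, the sets $Y_c$ for the children $c$ of $e$, and the contents of the new registers at $e$. The old values at $e$ belong to $Y_e$, since $e$ is least in $D(e)$.

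We construct, step by step, an execution and order embeddings $\eta_e$ of $Z_e$ into the words of Lemma 4.4, such that:

- (i) if $c$ is a child of $e$, then $\eta_c$ and $\eta_e$ agree on $Y_c$;
- (ii) after $e$, the main registers of each participant hold the $\eta_e$-image of its concrete tuple;
- (iii) if $c$ is a child of $e$, then in the execution every link on the route of $c$ carries $\eta_e(Y_c)$.

The set $Z_0$ has at most $2n^2b$ nonzero elements. So $\eta_0$ can map it into the initial values, which every site holds, with $0$ going to the content of the main registers.

Let $e\ne0$ have parent $f$. By (iii), the words $\eta_f(Y_e)$ are among the old values at $e$. Add to the order of the old values one new point for each element of $Z_e\setminus Y_e$, placed so that the restriction of $\eta_f$ to $Y_e$ extends to an embedding of $Z_e$. Fill the new registers as (ii) and (iii) require, padding with copies.

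This is possible for two reasons. First, a route using an outgoing link either starts at $e$ or has brought its values to $e$. Second, each link lies on at most $n$ routes, so at most $2n^2b$ spare registers are needed. By receptiveness, the resulting record is enabled. Every new point is stored in some register and so becomes a word. This defines $\eta_e$.

Finally, consider a link from $e^-$ to $e$. For every edge on the tree path between $e^-$ and $e$, with child end $c$, this link has exactly one end in $D(c)$. Its concrete values therefore lie in all these sets $Y_c$. By (i), $\eta_{e^-}$ and $\eta_e$ agree on them. So both the old and the new main registers at $e$ hold the $\eta_e$-images of the concrete ones, and the records coincide. ∎

### 4.4 From Protocols to Agents

*Proof of Theorem 4.1.* Treat the endpoints of the orders, if any, as constants. This only refines the observations. The objects other than constants then fall into finitely many infinite *classes*: the nonempty open intervals cut out by the constants in each ordered type, and the remainder of each unordered type. Replace each class $K$ by $\{K\}\times\mathbb Q$. Finite partial isomorphisms between the old and new types extend back and forth, so this preserves $\mathcal X$ up to bisimilarity.

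A *skeleton* is a database over the constants and the placeholders $(K,i)$, for $1\le i\le b$. Together with a tuple $\bar v\in\mathbb Q^b$, it encodes the database in which $(K,i)$ stands for $(K,v_i)$.

Let $\mathcal X'$ be the system in which each agent holds a skeleton and a tuple, the latter initially zero. A step of $\mathcal X$ may lead to any encodings of the participants' new databases. Then $\mathcal X'$ is bisimilar to $\mathcal X$. An order automorphism of $\mathbb Q$ acts on all classes at once and preserves steps. So the skeletons and the record determine whether a transition of $\mathcal X'$ with a given observation exists.

Obtain $\mathcal Y$ by keeping the skeletons and replacing the tuples with the states of the protocol of Theorem 4.2. By soundness and completeness, $\mathcal Y$ and $\mathcal X'$ have the same finite and infinite traces.

In $\mathcal X'$, the set of enabled observations is a function of the skeletons and of the order type of all registers. By receptiveness and soundness, it is the same function in $\mathcal Y$, with the order type supplied by $\mathrm{cmp}$ for the set of all sites. Soundness then shows that every ready pair of $\mathcal Y$ is one of $\mathcal X'$.

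Conversely, take a finite execution of $\mathcal X'$ and append to its concrete run one step in which all sites participate. Apply completeness and delete the added step. The record of that step guarantees that the protocol ends with the correct order type of all registers. This yields the same ready pair in $\mathcal Y$, and proves (1).

For (2), add $\kappa$ sites, called *couriers*, for each ordered pair $(p,q)$ of distinct agents. A courier is always stored by one of these two agents, initially by $p$. In $\mathcal X'$, split a message from $p$ to $q$ into two site steps.

1. Agent $p$ selects the message and a $(p,q)$-courier $c$ that it stores. In a step of $\{p,c\}$, the courier copies the old tuple of $p$, and $p$ updates itself.
2. In a step of $\{c,q\}$, agent $q$ reads the payload from $c$ and updates itself.

The tag passed between these steps contains the sender's view, the payload written with placeholders, the courier $c$, and all $(q,p)$-couriers that $p$ stores. These couriers move to $q$.

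By responsiveness, $p$ has a courier whenever it needs one. By independence of updates, the modified $\mathcal X'$ is one-way and still bisimilar to $\mathcal X$. Replace its tuples with protocol states as before, now for at most $n+\kappa n^2$ sites. The result is finite, and it is one-way by receptiveness.

After the first site step, the order type of $c$ and $q$ is the earlier order type of $p$ and $q$, whichever update $p$ chose. For the protocol, this follows from soundness. So the enabled observations are again the same function, in both systems, of the skeletons, the locations of the couriers and the order type of all registers. The argument for (1) now applies unchanged. ∎

## 5 Conclusion

With a fixed set of agents, the global order table of a state-bounded RMAS can be replaced by private finite memories, provided that the participants of a step share their states. Bounded unanswered messages and independent updates allow the same with one-way tags. Readiness is the finest equivalence of the spectrum for which this is always possible. The result complements the global abstraction of Calvanese, Delzanno, and Montali, which also preserves branching properties and comparisons between the databases of different agents.

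Theorem 4.2 does not mention databases, and can be read as a bounded timestamp system with arbitrary insertion. In this form it connects to the use of gossip for bounding the metadata of replicated data types (Mukund, Shenoy, and Suresh 2015). It also contrasts with nondeterministic gossip over unbounded channels (Bollig, Fortin, and Gastin 2018), where runs with wrong guesses have to be rejected. We leave open the optimal dependence on $n$, the creation and removal of agents, and an analogue of Theorem 3.3 for readiness equivalence.
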